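# A SHORT PROOF OF STRONG CONVERGENCE FOR THE PROXIMAL POINT ALGORITHM WITH INERTIAL TERMS AND ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Shehu's strong convergence theorem for the inertial contraction-proximal point algorithm in a real Hilbert space. The hypotheses are those of the original theorem: the operator is maximal monotone and has a zero, the anchoring weights satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$, the proximal parameters are bounded away from zero, the inertial terms are $o(\alpha_n)$, and the errors are summable or $o(\alpha_n)$. We show that each ball centered at the zero nearest to the anchor is eventually invariant under the unperturbed step. Since that step is a contraction, one estimate for the distance to the ball finishes the proof.

*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25.

*Key words and phrases.* Proximal point algorithm; Halpern iteration; inertial terms; errors; invariant ball.

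## 1. Introduction

Throughout, $H$ is a real Hilbert space and $A:H\to2^H$ is a maximal monotone operator. Thus $\langle a-b,x-y\rangle\ge0$ whenever $a\in Ax$ and $b\in Ay$, and no pair can be added to the graph of $A$ without destroying this property. By Minty's theorem (see [4]), the resolvent $J_\lambda:=(I+\lambda A)^{-1}$ is a single-valued map defined on all of $H$ for each $\lambda>0$. We consider the problem

$$\text{find } x\in H \text{ with } 0\in Ax, \tag{1.1}$$

and write $S:=A^{-1}(0)$ for its solution set.

If $S\neq\emptyset$ and $\inf\gamma_n>0$, the proximal point iteration $x_{n+1}=J_{\gamma_n}x_n$ converges weakly to a solution [13], but it may fail to converge in norm [8]. To obtain norm convergence, Kamimura and Takahashi [10] and Xu [18] added a Halpern anchor $u\in H$:

$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{\gamma_n}x_n+e_n. \tag{1.2}$$

Nonsummable errors were studied by Boikanyo and Moroşanu [5]. Wang and Cui [17] proved that (1.2) converges strongly to the projection $P_Su$ when $S\ne\emptyset$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\liminf\gamma_n>0$, and the errors are summable or $o(\alpha_n)$. Shehu [15] combined (1.2) with the inertial extrapolation of Alvarez and Attouch [1], and reached the same conclusion for inertial terms of size $o(\alpha_n)$.

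The shortest route to Shehu's theorem that we know from earlier work is to treat inertia as a further error and follow Wang and Cui, whose proof is outlined in [7, Section 2.3]. One compares the iterates with an error-free sequence, proves that this sequence is bounded, and derives a recursion for its squared distance to $P_Su$. One then distinguishes, by Maingé's method [11], whether or not this distance eventually decreases. The same distinction appears in [15] and in the extensions of (1.2) to Banach and CAT(0) spaces [2, 16]. It can be moved into a lemma on real sequences, as in [9, 14] (see also [3, Lemma 3.1]). A known variant replaces it by a subsequence argument for the forcing term of the recursion. These versions still need the boundedness of the iterates and the squared recursion.

The purpose of this note is to prove the theorem of [15], with unchanged hypotheses, without these steps. We study the maps

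$$T_nx:=\alpha_nu+(1-\alpha_n)J_{\gamma_n}x \tag{1.3}$$

instead of their orbits. Under those hypotheses, *each closed ball centered at $P_Su$ is mapped into itself by $T_n$ for all large $n$*. A contraction that preserves a set also contracts the distance to that set, so inertia and errors can be handled by the triangle inequality.

To our knowledge this use of invariant balls is new, but its ingredients are not. Examining only steps that move away from the solution is Maingé's idea [11]. The inequality (4.3), followed by weak compactness, is the familiar argument for Browder's theorem on approximating curves [6]. The induction that ends the proof is the one behind Xu's lemma [18, Lemma 2.5]. All of these are written out below.

## 2. Preliminaries

Besides Minty's theorem, we use two facts about Hilbert spaces (see [4]). Every bounded sequence has a weakly convergent subsequence. If $C$ is nonempty, closed and convex, then $u$ has a unique nearest point $z=P_Cu$ in $C$, and

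$$\langle u-z,p-z\rangle\le0\qquad\text{for all }p\in C. \tag{2.1}$$

The next lemma is standard, and we include its proof.

**Lemma 2.1.**

(i) *For $\lambda>0$, the map $J_\lambda$ fixes each point of $S$, and for all $x,y\in H$,*
$$\|J_\lambda x-J_\lambda y\|^2+\|(x-J_\lambda x)-(y-J_\lambda y)\|^2\le\|x-y\|^2 .$$

(ii) *The set $S$ is closed and convex. If $a_n\in Ap_n$, $a_n\to0$ and $p_n\rightharpoonup p$, then $p\in S$.*

*Proof.* (i) By definition, $p=J_\lambda x$ means $(x-p)/\lambda\in Ap$. This gives the first claim. By monotonicity, it also shows that the two vectors on the left have nonnegative inner product. Their sum is $x-y$, and the inequality follows.

(ii) By maximal monotonicity, $p\in S$ if and only if $\langle b,y-p\rangle\ge0$ whenever $b\in Ay$. These conditions define a closed convex set. For the last claim, pass to the limit in $\langle b-a_n,y-p_n\rangle\ge0$. $\square$

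## 3. The Method

We recall the hypotheses and the algorithm of [15].

**Assumption 3.1.** The operator $A$ is maximal monotone and $S\neq\emptyset$.

**Assumption 3.2.** The numbers $\alpha_n\in(0,1)$, $\gamma_n>0$, $\epsilon_n>0$ and the vectors $e_n\in H$ satisfy:

(a) $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\epsilon_n/\alpha_n\to0$;

(b) $\gamma_n\ge\gamma$ for some $\gamma>0$ and all $n$;

(c) $\sum_n\|e_n\|<\infty$ or $\|e_n\|/\alpha_n\to0$.

**Algorithm 3.3.** Fix $u,x_0,x_1\in H$ and $\theta\in[0,1)$. For $n=1,2,\dots$ perform the following steps.

(S.1) Pick $\beta_n\in[0,\theta]$ with $\beta_n\|x_n-x_{n-1}\|\le\epsilon_n$.

(S.2) Set
$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{\gamma_n}\big(x_n+\beta_n(x_n-x_{n-1})\big)+e_n .$$

**Remark 3.4.** Step (S.1) is equivalent to the rule $0\le\beta_n\le\bar\beta_n$ of [15]. With $T_n$ as in (1.3) and $y_n:=x_n+\beta_n(x_n-x_{n-1})$, all that we use about the algorithm is

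$$x_{n+1}=T_ny_n+e_n,\qquad\|y_n-x_n\|\le\epsilon_n. \tag{3.1}$$

By Lemma 2.1(i), $T_n$ is Lipschitz with constant $1-\alpha_n$.

## 4. Convergence Analysis

**Theorem 4.1** (Shehu [15, Theorem 4.1]). *Under Assumptions 3.1 and 3.2, every sequence $\{x_n\}$ produced by Algorithm 3.3 converges in norm to $z:=P_Su$.*

*Proof.* Replacing $A$, $u$, $x_n$ by $A(\cdot+z)$, $u-z$, $x_n-z$, we may assume that $z=0$. Fix $r>0$ and let $B:=\{x\in H:\|x\|\le r\}$.

**Step 1: $T_n(B)\subset B$ for all large $n$.**

Suppose that for infinitely many $n$ there is $v_n\in B$ with $T_nv_n\notin B$. In this step, $n$ runs over those indices only. Put
$$p_n:=J_{\gamma_n}v_n,\qquad q_n:=T_nv_n=\alpha_nu+(1-\alpha_n)p_n .$$
Lemma 2.1(i) with $y=0$ gives

$$\|p_n\|^2+\|v_n-p_n\|^2\le r^2<\|q_n\|^2. \tag{4.1}$$

Hence $\|p_n\|$, $\|q_n\|$ and $\|u-p_n\|$ are at most $M:=\|u\|+r$. So $\|q_n-p_n\|\le M\alpha_n$, and by (4.1),

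$$\|v_n-p_n\|^2\le\|q_n\|^2-\|p_n\|^2\le2M^2\alpha_n. \tag{4.2}$$

Since $\alpha_n\to0$ and $\gamma_n\ge\gamma$, the vectors $(v_n-p_n)/\gamma_n\in Ap_n$ tend to $0$. Along a subsequence, $p_n$ and $q_n$ have a common weak limit $p$, and $p\in S$ by Lemma 2.1(ii). Therefore $\langle u,p\rangle\le0$ by (2.1).

On the other hand, $\|p_n\|\le\|q_n\|$ by (4.1), so
$$\|q_n\|^2=\alpha_n\langle u,q_n\rangle+(1-\alpha_n)\langle p_n,q_n\rangle\le\alpha_n\langle u,q_n\rangle+(1-\alpha_n)\|q_n\|^2 .$$
Rearranging and dividing by $\alpha_n$ yields

$$\langle u,q_n\rangle\ge\|q_n\|^2>r^2. \tag{4.3}$$

In the limit $\langle u,p\rangle\ge r^2>0$, a contradiction.

**Step 2: $\limsup_n\|x_n\|\le3r$.**

Let $s_n:=\|e_n\|$ if the errors are summable, and $s_n:=0$ otherwise. By Step 1 and Assumption 3.2, there is $N$ such that $\sum_{k\ge N}s_k\le r$ and, for all $n\ge N$,
$$T_n(B)\subset B,\qquad\epsilon_n+\|e_n\|\le r\alpha_n+s_n .$$
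Put $d_n:=\operatorname{dist}(x_n,B)$. For $n\ge N$ and $b\in B$ we have $T_nb\in B$, so (3.1) gives
$$d_{n+1}\le\|x_{n+1}-T_nb\|\le(1-\alpha_n)\|x_n-b\|+\epsilon_n+\|e_n\| .$$
Taking the infimum over $b\in B$, we obtain

$$d_{n+1}-r\le(1-\alpha_n)(d_n-r)+s_n. \tag{4.4}$$

By induction,
$$d_{n+1}-r\le d_N\prod_{k=N}^{n}(1-\alpha_k)+\sum_{k=N}^{n}s_k\qquad(n\ge N).$$
The product tends to $0$ because $\sum\alpha_k=\infty$, and the sum is at most $r$. Thus $\limsup_n d_n\le2r$, and so $\limsup_n\|x_n\|\le3r$.

Since $r>0$ was arbitrary, $x_n\to0=z$. $\square$

**Remark 4.2.**

(a) Assumption 3.2(b) was used only to deduce $(v_n-p_n)/\gamma_n\to0$ from (4.2). Theorem 4.1 therefore remains true when that assumption is replaced by the weaker condition $\alpha_n/\gamma_n^2\to0$, the other hypotheses being kept. For example, $\alpha_n=1/(n+1)$ and $\gamma_n=n^{-1/3}$ are allowed.

(b) Estimate (4.17) of [15] contains the quotient $e_n/\alpha_n$ along a subsequence. This quotient need not tend to $0$ when the errors are only summable, so that step needs an additional argument. Step 2 above covers both kinds of errors at once.

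(c) Step 2 uses the nonexpansiveness of $J_{\gamma_n}$ between arbitrary points. Unlike Maingé's method, it does not apply as written to maps that are only quasi-nonexpansive.

## 5. Application

The result on convex minimization in [15] follows as well.

**Corollary 5.1.** *Let $f:H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, and suppose that $f$ has a minimizer. Let Assumption 3.2 hold, fix $u,x_0,x_1\in H$ and $\theta\in[0,1)$, choose $\beta_n$ as in (S.1), and define*
$$\begin{aligned}
y_n&=x_n+\beta_n(x_n-x_{n-1}),\\
w_n&=\operatorname*{argmin}_{w\in H}\Big\{f(w)+\frac{1}{2\gamma_n}\|w-y_n\|^2\Big\},\\
x_{n+1}&=\alpha_nu+(1-\alpha_n)w_n+e_n .
\end{aligned}$$
*Then $\{x_n\}$ converges in norm to the projection of $u$ onto the set of minimizers of $f$.*

*Proof.* The subdifferential $\partial f$ is maximal monotone, its zeros are the minimizers of $f$, and $w_n=(I+\gamma_n\partial f)^{-1}y_n$ (see [4, 12]). Apply Theorem 4.1 with $A=\partial f$. $\square$
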